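# Ratio matching of higher order: optimal estimation of non-normalized binary and non-negative models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ratio matching for binary data and score matching for non-negative data are known to be consistent when the model is positive on its whole domain. Here, consistency is strengthened to a finite-sample guarantee of optimal order, for a single method that covers both kinds of data and allows any known support. The method adds to ratio matching a closed-form correction whose bias is bounded by the matching objective, rather than by its square root. For non-negative data in $n$ dimensions with a polynomial log-density of degree $k$ and width $B$, the maximal interactions are recovered to accuracy $\varepsilon$ from $O(B^{2k}\varepsilon^{-2}\log n)$ observations, in polynomial time. Apart from a moment bound that fixes the scale, nothing else is assumed. For binary models of bounded width under arbitrary hard constraints, $O(\rho^{-1}\varepsilon^{-2}\log n)$ observations suffice, where $\rho$ is the probability that the variables of an interaction can be flipped freely. Both bounds are matched by lower bounds valid for all estimators.

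*Key words:* Statistical estimation, non-normalized models, ratio matching, score matching, graphical models, sample complexity

## 1 Introduction

Suppose that independent observations $\mathbf x(1),\dots,\mathbf x(T)$ of an $n$-dimensional vector have the probability mass or density function (pdf)

$$p(\mathbf x)=\frac{1}{Z(\boldsymbol\theta)}\,\nu(\mathbf x)\exp\Big(\sum_{\alpha\in\mathcal A}\theta_\alpha\mathbf x^\alpha\Big). \tag{1}$$

Here $\mathbf x^\alpha=\prod_i x_i^{\alpha_i}$, and $\mathcal A$ is a set of non-zero multi-indices of degree $|\alpha|\le k$, possibly all of them. The function $\nu\ge0$ is known and determines the support $D=\{\nu>0\}$. The constant $Z(\boldsymbol\theta)$ is generally intractable. We say that the model has *width* at most $B$ if

$$\sum_{\alpha:\,\alpha_i>0}|\theta_\alpha|\le B\qquad\text{for every }i. \tag{2}$$

Hyvärinen [1] proposed two estimators that avoid $Z$: ratio matching for $D=\{-1,1\}^n$, and a weighted form of score matching for $D=\mathbb R^n_+$. In each case he showed that the objective function can be written as an average over the data (his Theorems 1 and 3), and that the estimator is consistent if the model is identifiable and positive everywhere (his Theorems 2 and 4). His two examples, the fully visible Boltzmann machine and the non-negative gaussian family, have the form (1) with $k=2$. These theorems do not say how many observations are needed, and they exclude models with zeros.

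Later work has made the question quantitative. The efficiency of both methods was related to isoperimetric inequalities in [2]. For binary models with full support, the maximal interactions can be estimated to accuracy $\varepsilon$ from $e^{O(B)}\varepsilon^{-4}\log n$ observations [3,4,5]. Binary product distributions with a restricted support were treated in [6].

For continuous data, the known guarantees are more restrictive. Regularized score matching recovers sparse pairwise models, on $\mathbb R^n_+$ and on more general domains, under an incoherence condition [7,8,9]. A debiased version works under sparsity and eigenvalue conditions [10]. The bound of [11] for bounded pairwise models is logarithmic in $n$ but exponential in the degree of the graph. For polynomial models on $\mathbb R^n$, both the asymptotic bounds of [12] and the finite-sample bounds of [13] are polynomial in $n$. Nonparametric pairwise models on bounded domains are studied in [14]. The closest result in spirit concerns the ordinary gaussian on $\mathbb R^n$, for which an entrywise error of order $B^2\sqrt{\log n/T}$ is possible without sparsity or incoherence [15]. Its proof relies on the parameter matrix being the inverse of the covariance, which is no longer true after truncation or for $k>2$.

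This paper gives a guarantee of that kind for every degree and every known support. In Section 2 we prove an inequality, valid for arbitrary distributions, which makes the consistency argument of ratio matching quantitative and does not need positivity. In Section 3 we use it to construct an estimator for (1), and work out the binary and non-negative cases. In Section 4 we show that the resulting sample sizes are optimal.

Throughout, $k\ge2$, $n\ge2$ and $B\ge1$. The letters $C,c,C_0$ denote positive constants that depend only on $k$. We write $[s]_M=\max(-M,\min(s,M))$.

## 2 Matching ratios of higher order

### 2.1 Ratio matching on a general domain

Let each variable range either over $\mathbb R$, with Lebesgue measure, or over a two-sided arithmetic progression, with counting measure. Integrals refer to the product of these measures. For each $i$, choose a step $h_i\in(0,2]$ such that the range of $x_i$ is invariant under translation by $h_i$. For a binary variable, we take the odd integers and $h_i=2$, and let the support exclude all values but $\pm1$.

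For a multi-index $\beta$, write $\mathbf h\beta=(h_1\beta_1,\dots,h_n\beta_n)$. Inequalities between multi-indices are coordinatewise, and $\gamma>\alpha$ means $\gamma\ge\alpha$ and $\gamma\neq\alpha$.

In this section $p$ is any pdf whose support $D=\{p>0\}$ is known. Let $D_i$ be the set of $\boldsymbol\xi\in D$ for which $\boldsymbol\xi'=\boldsymbol\xi+h_i\mathbf e_i$ is also in $D$. A measurable function $f:D_i\to\mathbb R$ is regarded as a guess of $\log(p(\boldsymbol\xi')/p(\boldsymbol\xi))$. Using the function $g(u)=1/(1+u)$ of [1], we measure its error by

$$J_i(f)=\int_{D_i}\big(p(\boldsymbol\xi)+p(\boldsymbol\xi')\big)\,
\mathrm{kl}\Big(g\big(p(\boldsymbol\xi')/p(\boldsymbol\xi)\big),\,g\big(e^{f(\boldsymbol\xi)}\big)\Big)\,d\boldsymbol\xi , \tag{3}$$

where $\mathrm{kl}(s,t)=s\log\frac st+(1-s)\log\frac{1-s}{1-t}$. If $\mathrm{kl}(s,t)$ is replaced by $(s-t)^2$, the sum $\sum_iJ_i$ on the binary cube is exactly the objective function $J_{RM}$ of [1]. We use the logarithmic version because it is convex in $f$.

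Expanding the logarithms and translating the variable of integration gives

$$J_i(f)=E\,\ell_i(\mathbf x;f)+\text{const.}, \tag{4}$$

where the constant is finite and independent of $f$, and

$$\ell_i(\mathbf x;f)=1_{D_i}(\mathbf x)\log\big(1+e^{f(\mathbf x)}\big)+1_{D_i}(\mathbf x-h_i\mathbf e_i)\log\big(1+e^{-f(\mathbf x-h_i\mathbf e_i)}\big).$$

This loss is not new. For binary data it is a term of the pseudo-likelihood [16], and in general it is a form of conditional noise-contrastive estimation [17].

### 2.2 Construction and analysis of the correction

Under (2), we shall be able to make $J_i$ of order $\sqrt{\log n/T}$. Since $J_i$ behaves like a squared distance, this alone gives parameter errors of order $T^{-1/4}$. We now construct a statistic whose bias is of the order of $J_i$ itself.

Fix $\alpha$ with $1\le|\alpha|\le k$. The *cell* at $\boldsymbol\xi$ consists of the points $\boldsymbol\xi+\mathbf h\beta$ with $0\le\beta\le\alpha$. Let $D_\alpha$ be the set of $\boldsymbol\xi$ whose cell is contained in $D$. Define the finite difference

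$$\Delta^\alpha F(\boldsymbol\xi)=\sum_{\beta\le\alpha}a_\beta F(\boldsymbol\xi+\mathbf h\beta),\qquad a_\beta=(-1)^{|\alpha|-|\beta|}\prod_i\binom{\alpha_i}{\beta_i}.$$

We have $\sum_\beta a_\beta=0$ and $\sum_\beta|a_\beta|\le2^k$. The quantity $\Delta^\alpha\log p$ is the logarithm of an iterated ratio of probabilities, so it does not involve the normalization constant. For two binary variables it is the conditional log odds ratio.

The role of positivity will be taken by the *overlap*

$$\omega_\alpha=\int\min_{\beta\le\alpha}\,p(\boldsymbol\xi+\mathbf h\beta)\,d\boldsymbol\xi\ \in[0,1]. \tag{5}$$

Suppose that guesses $f_1,\dots,f_n$ are given. They need not come from a common model. For $0<\beta\le\alpha$, let $i$ be the largest index with $\beta_i>0$, and call $\beta'=\beta-\mathbf e_i$ the parent of $\beta$. This defines a spanning tree of the cell. For $\boldsymbol\xi\in D_\alpha$, there is a unique probability vector $(w_\beta(\boldsymbol\xi))_{\beta\le\alpha}$ such that

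$$w_\beta(\boldsymbol\xi)/w_{\beta'}(\boldsymbol\xi)=\exp f_i(\boldsymbol\xi+\mathbf h\beta')$$

on every edge of the tree. Put $v(\boldsymbol\xi)=\min_\beta w_\beta(\boldsymbol\xi)$.

We have in mind that $\Delta^\alpha\log p$ equals a known function $u$ plus an unknown number $t\in[-K,K]$. The guesses suggest for $t$ the value

$$z(\boldsymbol\xi)=\sum_\beta a_\beta\log w_\beta(\boldsymbol\xi)-u(\boldsymbol\xi),\qquad\text{which we clip to}\qquad \bar z=[z]_{K+2^{k+1}} .$$

For an observation $\mathbf x$, we sum over the cells that contain it:

$$V(\mathbf x)=\sum_{\beta\le\alpha}v(\mathbf x-\mathbf h\beta),\qquad
U(\mathbf x)=\sum_{\beta\le\alpha}\Big(v\bar z+a_\beta\frac{v}{w_\beta}\Big)(\mathbf x-\mathbf h\beta). \tag{6}$$

Terms with $\mathbf x-\mathbf h\beta\notin D_\alpha$ are omitted. However poor the guesses are, the weight $v$ ensures that

$$0\le V\le1,\qquad |U|\le K+2^{k+2}. \tag{7}$$

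The number $t$ is then estimated by the ratio of the sample averages of $U$ and $V$. The justification is the following theorem, whose proof is in Appendix A.

**Theorem 1** *Let $p$ be any pdf, let $f_1,\dots,f_n$ and $u$ be any measurable real functions as above, and let $|t|\le K$. Put $R=\Delta^\alpha\log p-u-t$ on $D_\alpha$, and $J=\sum_{i:\alpha_i>0}J_i(f_i)$. Then*

$$|EU-t\,EV|\le C(1+K)\,J+2\sum_{\beta\le\alpha}\int_{D_\alpha}p(\boldsymbol\xi+\mathbf h\beta)\,|R(\boldsymbol\xi)|\,d\boldsymbol\xi, \tag{8}$$

$$\omega_\alpha\le C\,(EV+J). \tag{9}$$

The theorem requires no smoothness, no boundary conditions, and no bound on the ratios of probabilities.

Removing a first-order error on fresh data is the classical idea of one-step estimation. For odds ratios it underlies the doubly robust estimators of [18], and for score matching the debiasing in [10]. What (8) and (9) add is that both the remaining bias and the denominator are controlled by the matching objective, with constants that do not depend on the distribution.

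## 3 Estimation of polynomial exponential families

### 3.1 Construction and analysis of estimator

We return to the model (1), and assume that a bound $B$ in (2) is known. The width has a meaning only when the scale of the variables is fixed, so we also assume

$$E|x_i|^{2k-2}\le1\qquad\text{for every }i. \tag{10}$$

For binary data this always holds. For pairwise models it only bounds the second moments.

Let $0<\delta<1/2$ and $T\ge k+1$, and put

$$\eta=\sqrt{\frac{\log(n/\delta)}{T}},\qquad\lambda=\max\big(1,\,B\max_ih_i\big).$$

Take $k+1$ disjoint parts of the sample, numbered $0,\dots,k$, each of size $T'=\lfloor T/(k+1)\rfloor$.

*First stage.* For each $i$, and each $\gamma\in\mathcal A$ with $\gamma_i>0$, let

$$\varphi_{i\gamma}(\boldsymbol\xi)=\big((\boldsymbol\xi+h_i\mathbf e_i)^\gamma-\boldsymbol\xi^\gamma\big)/h_i .$$

Consider the guesses

$$f_{i,\boldsymbol\vartheta}(\boldsymbol\xi)=\log\frac{\nu(\boldsymbol\xi+h_i\mathbf e_i)}{\nu(\boldsymbol\xi)}+h_i\sum_{\gamma:\,\gamma_i>0}\vartheta_\gamma\,[\varphi_{i\gamma}(\boldsymbol\xi)]_{1/\eta},\qquad\|\boldsymbol\vartheta\|_1\le B. \tag{11}$$

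Let $f_i$ be one of these that minimizes the average of $\ell_i$ over part $0$, up to a tolerance $\lambda\eta$.

*Second stage.* The coefficients are estimated in order of decreasing degree. For $\alpha\in\mathcal A$, form the statistics (6) with

$$K=K_\alpha=\alpha!\,\mathbf h^\alpha B,\qquad u=\Delta^\alpha\Big(\log\nu(\boldsymbol\xi)+\sum_{\gamma>\alpha}\hat\theta_\gamma\boldsymbol\xi^\gamma\Big),$$

where $\alpha!=\prod_i\alpha_i!$. Let $\hat U$ and $\hat V$ be their averages over part $|\alpha|$. Put $\tau_\alpha=C_0\lambda(1+K_\alpha)\eta$, with $C_0$ as chosen in Appendix B, and define

$$\hat\theta_\alpha=\Big[\frac{\hat U}{\alpha!\,\mathbf h^\alpha\hat V}\Big]_B\ \text{ if }|\hat U|>\tau_\alpha,\qquad\hat\theta_\alpha=0\ \text{ otherwise.} \tag{12}$$

This is well defined, because $\hat V=0$ implies $\hat U=0$.

The first stage consists of $n$ convex problems. As a function of $\boldsymbol\vartheta/B$, each objective is $2\lambda/\eta$-Lipschitz on the unit $\ell_1$ ball, so projected gradient descent reaches the tolerance in a number of steps polynomial in $n^k$ and $T$. The second stage is in closed form. Thus the whole method needs polynomially many arithmetic operations and evaluations of $\nu$, and the reservation about local minima made in [1] does not apply.

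We call $\alpha$ *active* if $\theta_\alpha\ne0$, and *top* if no $\gamma>\alpha$ is active. Every monomial of degree $k$ is top. A monomial that is both active and top is *maximal*. The maximal monomials determine the interaction graph, in which two variables are adjacent when they occur in a common active monomial. Our main result is proven in Appendix B.

**Theorem 2** *Assume (1), (2) and (10), and put $\epsilon_\alpha=\lambda\,(\mathbf h^{-\alpha}+B)\,\eta$. With probability at least $1-\delta$, the following hold for all $\alpha\in\mathcal A$.*

*(a) If no $\gamma\ge\alpha$ is active, then $\hat\theta_\alpha=0$.*

*(b) If $\alpha$ is top, then $|\hat\theta_\alpha-\theta_\alpha|\le C\epsilon_\alpha/\omega_\alpha$.*

*(c) Let $\omega$ be the smallest $\omega_\beta$ among those $\beta\in\mathcal A$ for which some $\gamma\ge\beta$ is active. Then*

$$|\hat\theta_\alpha-\theta_\alpha|\le C\omega^{-k}\sum_{\gamma\ge\alpha,\ \gamma\text{ active}}\epsilon_\gamma .$$

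In particular, the whole parameter vector is estimated at the rate $T^{-1/2}$ as soon as these overlaps are positive, even if $p$ vanishes on most of the space. The theorem applies equally to counts, and to vectors that mix discrete and continuous variables.

### 3.2 Example: binary models with hard constraints

Let $\nu$ be the indicator of an arbitrary set $D\subseteq\{-1,1\}^n$, and let the monomials in $\mathcal A$ be multilinear. Theorem 2(b) gives the error bound $CB^2\eta/\omega_\alpha$. Hence the width enters only polynomially, except through the overlap of the interaction being estimated.

When the constraints make the overlap small, one can do better. Let $F_\alpha$ be the set of $\mathbf x\in D$ that remain in $D$ when any subset of the variables of $\alpha$ is flipped, and put

$$\rho_\alpha=P(\mathbf x\in F_\alpha).$$

For a single variable, this is the "fatness" of [6]. For each $\alpha$, run the estimator on the observations that lie in $F_\alpha$, with $\nu=1_{F_\alpha}$ and with $\delta/(2|\mathcal A|)$ in place of $\delta$, and keep its coordinate $\hat\theta_\alpha$. If there are at most $k$ such observations, put $\hat\theta_\alpha=0$. The following is proven in Appendix C.

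**Theorem 3** *Assume (2). With probability at least $1-\delta$, this estimator has property (a) of Theorem 2, and for every top $\alpha$,*

$$|\hat\theta_\alpha-\theta_\alpha|\le CB^2e^{2kB}\sqrt{\frac{\log(n/\delta)}{\rho_\alpha T}} .$$

This covers all the couplings of a fully visible Boltzmann machine restricted to $D$. The set $D$ is accessed only through membership tests. It may be exponentially small, and it need not be connected under flips. If $D$ is closed under changing $+1$ into $-1$, for instance, then $\rho_\alpha$ is at least the probability that all the variables of $\alpha$ equal $+1$. The setting of [1] has $\rho_\alpha=1$.

### 3.3 Example: non-negative data

For continuous variables, we are free to choose the step so small that the overlap is of order one. Let $\nu$ be the indicator of an open set $D\subseteq\mathbb R^n$. Let $L_i(\mathbf x)\in(0,\infty]$ be the length of the longest segment in $D$ that passes through $\mathbf x$ parallel to the $i$-th axis. We assume

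$$E\{1/L_i(\mathbf x)\}\le B\qquad\text{for every }i. \tag{13}$$

This holds automatically for $\mathbb R^n_+$, for the unit cube and for $\mathbb R^n$. The next theorem is proven in Appendix D.

**Theorem 4** *Assume (2), (10) and (13), and take $h_i=1/(2^{k+2}k^2B)$. With probability at least $1-\delta$, for all $\alpha\in\mathcal A$,*

$$|\hat\theta_\alpha-\theta_\alpha|\le C\sqrt{\frac{\log(n/\delta)}{T}}\sum_{\gamma\ge\alpha,\ \gamma\text{ active}}B^{|\gamma|}. \tag{14}$$

*If $D=\mathbb R^n$ and we take $h_i=1/(2^{k+2}k^2\sqrt B)$ instead, then (14) holds with $B^{(k+1)/2}$ in place of $B^{|\gamma|}$.*

For a maximal monomial, the sum in (14) has a single term. If every variable occurs in at most $s$ active monomials, then all the coefficients have error at most $CsB^k\eta$. The estimator does not need to know $s$.

Consider in particular the non-negative gaussian family, $p(\mathbf x)\propto\exp(-\frac12\mathbf x^T\mathbf M\mathbf x+\mathbf b^T\mathbf x)$ on $\mathbb R^n_+$. If $Ex_i^2\le1$ and $|b_i|+\sum_j|m_{ij}|\le B$ for all $i$, then

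$$\max_{i,j}|\hat m_{ij}-m_{ij}|\le CB^2\sqrt{\log(n/\delta)/T}$$

with probability at least $1-\delta$. The matrix $\mathbf M$ may be dense, singular or indefinite, and the pdf may have many modes.

## 4 Optimality of the sample size

Suppose that every maximal coefficient has absolute value at least $\varepsilon$. If these coefficients are estimated with error less than $\varepsilon$ and property (a) holds, then $\hat{\boldsymbol\theta}$ and $\boldsymbol\theta$ have the same maximal monomials, and hence the same graph. By Theorems 4 and 3, this happens with probability at least $3/4$ once

$$T\ge C\,\frac{B^{2k}\log n}{\varepsilon^2}\quad\text{on }\mathbb R^n_+,\qquad\qquad T\ge CB^4e^{4kB}\,\frac{\log n}{\rho\,\varepsilon^2}\quad\text{for binary data},$$

where $\rho$ is a lower bound on $\rho_\alpha$ for the maximal $\alpha$. The converse is proven in Appendix E.

**Theorem 5** *Let $n\ge C$. Consider any estimator, of any computational cost, that finds the maximal monomials with probability at least $1/2$ in every model of one of the following two classes. In both classes the degree is at most $k$, conditions (2) and (10) hold, and all maximal coefficients have absolute value at least $\varepsilon$.*

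*(a) For the models on $\mathbb R^n_+$, with $B\ge4k$ and $0<\varepsilon\le B/2$, the estimator needs*

$$T\ge c\,B^{2k}\varepsilon^{-2}\log n .$$

*(b) Let $0<\varepsilon\le1$ and $2^{-n/3}\le\rho\le1$. There is a set $D\subseteq\{-1,1\}^n$ such that, for the models on $D$ with $\rho_\alpha\ge\rho$ for all maximal $\alpha$, the estimator needs*

$$T\ge c\,\rho^{-1}\varepsilon^{-2}\log n .$$

Thus the sample complexity on $\mathbb R_+^n$ is $\Theta(B^{2k}\varepsilon^{-2}\log n)$, simultaneously in $B$, $\varepsilon$ and $n$. For binary data of fixed width, in the worst case over the constraints, it is $\Theta(\rho^{-1}\varepsilon^{-2}\log n)$. An exponential dependence on the width is unavoidable for binary data [19]. Theorem 4 shows that continuous data do not have this cost.

## 5 Conclusion

We strengthened the consistency theorems of [1] in three respects. First, positivity was replaced by the overlap, so that any known support is allowed. Second, convergence was replaced by a finite-sample bound of order $\sqrt{\log n/T}$, attained in polynomial time, which for the maximal interactions needs no sparsity, incoherence or isoperimetry. Third, the resulting sample sizes were shown to be optimal for non-negative data and for binary data of fixed width.

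Theorem 1 holds for arbitrary distributions, whereas the finite-sample results concern the families (1), with known bounds on the width and the scale. We have not shown optimality for the coefficients that are not top, or for the power of $B$ on $\mathbb R^n$. The dependence of the constants on $k$ has not been optimized.

## A Proof of Theorem 1

Let $N\le2^k$ be the number of points in a cell. For $\boldsymbol\xi\in D_\alpha$, put

$$S=\sum_\beta p(\boldsymbol\xi+\mathbf h\beta),\qquad\pi_\beta=p(\boldsymbol\xi+\mathbf h\beta)/S,\qquad r_\beta=\pi_\beta/w_\beta .$$

Since $\sum_\beta w_\beta r_\beta=1$, we have $\min_\beta r_\beta\le1\le\max_\beta r_\beta$. Translating each term of (6) gives

$$EV=\int_{D_\alpha}Sv,\qquad EU-tEV=\int_{D_\alpha}Sv\,A,\qquad\text{where } A=\bar z-t+\sum_\beta a_\beta r_\beta . \tag{A.1}$$

Consider an edge of the tree, and denote the values at its two ends by $\pi,w,r$ and $\pi',w',r'$. Attach to it the number

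$$H_{\rm edge}=(\pi+\pi')\,\mathrm{kl}\Big(\frac{\pi}{\pi+\pi'},\frac{w}{w+w'}\Big),$$

which does not depend on the order of the ends. Let $H$ be the sum of these numbers over the tree. For an edge in direction $i$, the function $SH_{\rm edge}$ is a translate of the non-negative integrand in (3). Therefore

$$\int_{D_\alpha}SH\le NJ. \tag{A.2}$$

For $s,s'\in(0,1)$, let $\kappa=\sqrt{ss'}+\sqrt{(1-s)(1-s')}$. Jensen's inequality gives

$$\mathrm{kl}(s,s')\ge-\log\kappa^2\ge1-\kappa^2=\big(\sqrt{s(1-s')}-\sqrt{s'(1-s)}\big)^2 .$$

Consequently,

$$H_{\rm edge}\ge\frac{(\sqrt{\pi w'}-\sqrt{\pi'w})^2}{w+w'}
=\frac{ww'}{w+w'}\big(\sqrt r-\sqrt{r'}\big)^2
=\frac{\pi\pi'\,\big(1/\sqrt r-1/\sqrt{r'}\big)^2}{\pi/r+\pi'/r'} . \tag{A.3}$$

*Proof of (8).* Let $d=\max_\beta|\sqrt{r_\beta}-1|$. Then $d\le\max\sqrt{r_\beta}-\min\sqrt{r_\beta}$, which is at most the sum of $|\sqrt r-\sqrt{r'}|$ over the tree. As $ww'/(w+w')\ge v/2$, the Cauchy–Schwarz inequality and (A.3) give

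$$v\,d^2\le2NH. \tag{A.4}$$

Because $\sum_\beta a_\beta=0$, we have $\Delta^\alpha\log p=\sum_\beta a_\beta\log\pi_\beta$. Hence

$$z=t+R-\sum_\beta a_\beta\log r_\beta,\qquad A=(\bar z-z)+R+\sum_\beta a_\beta\,(r_\beta-1-\log r_\beta).$$

Suppose first that $d\le1/2$. Then $|\log r_\beta|<2$, so $|z|\le K+2^{k+1}+|R|$, and therefore $|\bar z-z|\le|R|$. For $s\ge1/2$ we have $0\le s^2-1-2\log s\le3(s-1)^2$. It follows that $|A|\le2|R|+3\cdot2^kd^2$.

Suppose next that $d>1/2$. The definition of $A$ in (A.1) gives directly

$$|A|\le2K+2^{k+1}+2^k(1+d)^2\le C(1+K)d^2.$$

In both cases (A.4) yields $v|A|\le C(1+K)H+2|R|$. Multiplying by $S$, integrating and using (A.2) proves (8).

*Proof of (9).* Let $\mu=\min_\beta\pi_\beta$, so that $\omega_\alpha=\int_{D_\alpha}S\mu$. Label the ends of each edge so that $r\le r'$. The last denominator in (A.3) is then at most $(\pi+\pi')/r$, whence

$$H_{\rm edge}\ge\frac\mu2\big(1-\sqrt{r/r'}\big)^2 .$$

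If some edge has $r'>2r$, this gives $\mu\le24H$. Otherwise $\max r_\beta\le2^N\min r_\beta\le2^N$, and so $\mu\le2^Nv$. Thus $\mu\le2^Nv+24H$ in all cases. Multiplying by $S$ and integrating proves (9).

## B Proof of Theorem 2

By (10) and Hölder's inequality,

$$E(\mathbf x^\gamma)^2\le1\qquad\text{whenever }|\gamma|\le k-1. \tag{B.1}$$

We also use $|\mathcal A|\le(n+1)^k$ and $T'\ge T/(2k+2)$.

*The first stage.* We show that, with probability at least $1-\delta/2$,

$$J_i(f_i)\le C\lambda\eta\qquad\text{for all }i. \tag{B.2}$$

As $h_i\le2$, both $\varphi_{i\gamma}(\mathbf x)$ and $\varphi_{i\gamma}(\mathbf x-h_i\mathbf e_i)$ are polynomials of degree at most $k-1$ whose absolute coefficients sum to at most $3^k$. By (B.1), their second moments are at most $9^k$. Clipping at $1/\eta$ therefore changes each of them by at most $9^k\eta$ in mean absolute value.

Let $f_i^*$ be the guess (11) formed with the true coefficients. Without clipping, it would be the true log-ratio, for which $J_i=0$. The function $\log(1+e^s)$ is 1-Lipschitz, so (4) gives

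$$J_i(f_i^*)\le2\cdot9^k\lambda\eta. \tag{B.3}$$

Next we use the symmetrization and contraction inequalities [20, Lemma 6.3 and Theorem 4.12], in the following combined form. Let $\mathbf y_j$ be i.i.d. vectors, let $\sigma_j$ be independent random signs, and let $\chi_{\mathbf y}$ be 1-Lipschitz functions vanishing at zero. For any uniformly bounded separable class of functions $s$, and any convex increasing $\Phi\ge0$,

$$E\,\Phi\Big(\sup_s\Big|\sum_j\big\{\chi_{\mathbf y_j}(s(\mathbf y_j))-E\chi_{\mathbf y_j}(s(\mathbf y_j))\big\}\Big|\Big)\le E\,\Phi\Big(4\sup_s\Big|\sum_j\sigma_js(\mathbf y_j)\Big|\Big).$$

The difference $\ell_i(\mathbf x;f_{i,\boldsymbol\vartheta})-\ell_i(\mathbf x;f_{i,\mathbf 0})$ is a sum of two terms of the form $\chi_{\mathbf x}(s(\mathbf x))$. Here $s=h_i\sum_\gamma\vartheta_\gamma\phi_\gamma$, where $|\phi_\gamma|\le1/\eta$ and $E\phi_\gamma^2\le9^k$.

For one such term, let $G$ be the supremum over $\boldsymbol\vartheta$ of the absolute difference between its sample average and its mean. Take $\Phi(y)=\exp(\eta y/(4\lambda))$. Since $h_i\|\boldsymbol\vartheta\|_1\le\lambda$, and $\cosh y\le1+y^2$ for $|y|\le1$, we obtain

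$$E\exp\frac{\eta T'G}{4\lambda}\le E\max_\gamma\exp\Big(\eta\Big|\sum_j\sigma_j\phi_\gamma(\mathbf y_j)\Big|\Big)\le2|\mathcal A|\exp(9^k\eta^2T').$$

By Markov's inequality, except with probability $\delta/(4n)$,

$$G\le4\lambda\Big(9^k\eta+\frac{\log(8n|\mathcal A|/\delta)}{\eta T'}\Big)\le C\lambda\eta .$$

Take a union bound over the two terms and the $n$ variables. If $G_1,G_2$ are the two suprema for variable $i$, then (4) and the choice of $f_i$ give $J_i(f_i)\le J_i(f_i^*)+2G_1+2G_2+\lambda\eta$. Together with (B.3), this proves (B.2).

*The second stage.* Given part $0$ and the parts numbered above $|\alpha|$, the functions $U$ and $V$ for $\alpha$ are fixed and satisfy (7). By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$,

$$|\hat U-EU|\le C(1+K_\alpha)\eta,\qquad|\hat V-EV|\le C\eta\qquad\text{for all }\alpha, \tag{B.4}$$

where $E$ refers to a fresh observation. From now on we assume (B.2) and (B.4).

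We have $\Delta^\alpha\boldsymbol\xi^\alpha=\alpha!\,\mathbf h^\alpha$, and $\Delta^\alpha\boldsymbol\xi^\gamma=0$ unless $\gamma\ge\alpha$. Theorem 1 therefore applies with

$$t=\alpha!\,\mathbf h^\alpha\theta_\alpha,\qquad R=\sum_{\gamma>\alpha}(\theta_\gamma-\hat\theta_\gamma)\,\Delta^\alpha\boldsymbol\xi^\gamma .$$

Evaluated at $\boldsymbol\xi=\mathbf x-\mathbf h\beta$, the difference $\Delta^\alpha\boldsymbol\xi^\gamma$ equals $\mathbf h^\alpha$ times a polynomial in $\mathbf x$ of degree at most $k-1$ whose absolute coefficients sum to at most $C$. By (B.1), the last term in (8) is thus at most $C\mathbf h^\alpha\Sigma_\alpha$, where

$$\Sigma_\alpha=\sum_{\gamma>\alpha}|\hat\theta_\gamma-\theta_\gamma|.$$

None of the constants so far depends on $C_0$. Combining (8), (9), (B.2) and (B.4), we can therefore choose $C_0$ so that

$$|\hat U-t\hat V|\le\tau_\alpha+C\mathbf h^\alpha\Sigma_\alpha,\qquad\omega_\alpha\le C(\hat V+\lambda\eta). \tag{B.5}$$

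Part (a) follows by induction on decreasing degree. If no $\gamma\ge\alpha$ is active, then $t=0$, and $\Sigma_\alpha=0$ by the induction hypothesis. Hence $|\hat U|\le\tau_\alpha$ and $\hat\theta_\alpha=0$.

Now put $\hat t=\alpha!\,\mathbf h^\alpha\hat\theta_\alpha$. Clipping cannot increase the error, since $|\theta_\alpha|\le B$. In both cases of (12), the first inequality of (B.5) gives

$$\hat V\,|\hat t-t|\le2\tau_\alpha+C\mathbf h^\alpha\Sigma_\alpha .$$

We also have $|\hat t-t|\le2K_\alpha$. Multiplying the second inequality of (B.5) by $|\hat t-t|/(\alpha!\,\mathbf h^\alpha)$ now yields

$$\omega_\alpha\,|\hat\theta_\alpha-\theta_\alpha|\le C(\epsilon_\alpha+\Sigma_\alpha). \tag{B.6}$$

If $\alpha$ is top, then $\Sigma_\alpha=0$ by (a), which proves (b).

For (c), iterate (B.6). By (a), only those chains $\alpha=\beta_0<\beta_1<\dots<\beta_l$ contribute for which some $\gamma\ge\beta_l$ is active. Such a chain has $l\le k-1$, and contributes at most $C\omega^{-k}\epsilon_{\beta_l}$. Since $h_i\le2$, we have $\epsilon_{\beta_l}\le2^k\epsilon_\gamma$. At most $C$ chains lie below any given $\gamma$, and (c) follows.

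## C Proof of Theorem 3

Fix $\alpha$, and let $T_\alpha$ be the number of observations in $F_\alpha$. Given which observations these are, they are independent and follow (1), with the same $\boldsymbol\theta$ and with $\nu=1_{F_\alpha}$.

The set $F_\alpha$ is a disjoint union of cells of $\alpha$. One flip changes the exponent in (1) by at most $2B$, so the smallest probability in a cell is at least $2^{-k}e^{-2kB}$ times the probability of the cell. The restricted model therefore has $\omega_\alpha\ge2^{-k}e^{-2kB}$. Moreover, $\lambda=2B$.

If $T_\alpha>k$, Theorem 2 shows that, except with probability $\delta/(2|\mathcal A|)$, property (a) holds for $\alpha$ and, when $\alpha$ is top,

$$|\hat\theta_\alpha-\theta_\alpha|\le CB^2e^{2kB}\sqrt{\log(n/\delta)/T_\alpha}.$$

If $T_\alpha\le k$, property (a) holds by definition.

If $\rho_\alpha T\ge C\log(n/\delta)$ for a sufficiently large $C$, Chernoff's bound gives $T_\alpha\ge\rho_\alpha T/2>k$, except with probability $\delta/(2|\mathcal A|)$. Otherwise the asserted bound follows from $|\hat\theta_\alpha-\theta_\alpha|\le2B$. A union bound over $\alpha$ completes the proof.

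## D Proof of Theorem 4

The pdf is integrable on almost every line parallel to the $i$-th axis. Such a line meets $D$ in countably many open intervals $I$, on each of which $p$ is smooth. On each interval,

$$\sup_Ip\le\inf_Ip+\int_I|\partial_ip|\le\frac1{|I|}\int_Ip+\int_I|\partial_ip| ,$$

where $1/|I|=0$ if $I$ is unbounded. The total variation of $p1_I$ on the line is at most $\int_I|\partial_ip|+2\sup_Ip$.

A translation by $h_i$ changes a function in $L^1$ by at most $h_i$ times its total variation. Summing over the intervals and integrating over the lines gives

$$\int|p(\boldsymbol\xi+h_i\mathbf e_i)-p(\boldsymbol\xi)|\,d\boldsymbol\xi\le h_i\big(3E|\partial_i\log p|+2E\{1/L_i\}\big). \tag{D.1}$$

By (2) and (B.1), $E|\partial_i\log p|\le kB$. With (13), the right side of (D.1) is at most $4kBh_i=2^{-k}/k$.

For $\beta\le\alpha$, the triangle inequality now gives $\int|p(\boldsymbol\xi+\mathbf h\beta)-p(\boldsymbol\xi)|\,d\boldsymbol\xi\le2^{-k}$. The positive and negative parts of this difference have equal integrals. Hence

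$$\omega_\alpha\ge1-\sum_{\beta\le\alpha}\int\big(p(\boldsymbol\xi)-p(\boldsymbol\xi+\mathbf h\beta)\big)_+\,d\boldsymbol\xi\ge\frac12 .$$

Since $\lambda=1$ and $\epsilon_\gamma\le CB^{|\gamma|}\eta$, Theorem 2(c) gives (14).

Now let $D=\mathbb R^n$. On almost every line, $p$ is an integrable exponential of a polynomial, so partial integration has no boundary terms. This gives

$$E(\partial_i\log p)^2=-E\,\partial_i^2\log p\le k^2B,$$

and so $E|\partial_i\log p|\le k\sqrt B$. Also $1/L_i=0$. With the larger step, (D.1) is again at most $2^{-k}/k$, and $\omega_\alpha\ge1/2$ as before. Finally $\lambda\le\sqrt B$, so that

$$\epsilon_\gamma\le C\sqrt B\,(B^{k/2}+B)\,\eta\le CB^{(k+1)/2}\eta .$$

Theorem 2(c) gives the second assertion.

## E Proof of Theorem 5

We use Fano's inequality in the following form. If $\mathrm{KL}(P_j\|P_0)\le\kappa$ for $j=1,\dots,M$, then any rule that guesses $j$ from $T$ observations has average success probability at most $(T\kappa+\log2)/\log M$. For $M\ge16$, success with probability $1/2$ thus requires

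$$T\ge\frac{\log M}{4\kappa}. \tag{E.1}$$

In both constructions, $P_j$ has density proportional to $e^{-\varepsilon Y_j}$ with respect to $P_0$. Here $Y_1,\dots,Y_M$ are products of $k$ variables taken from disjoint groups, and $M\ge cn$. The maximal monomials then identify $j$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives

$$\mathrm{KL}(P_j\|P_0)\le\frac{\mathrm{Var}_0(e^{-\varepsilon Y_j})}{(E_0e^{-\varepsilon Y_j})^2}. \tag{E.2}$$

(a) Under $P_0$, let the variables be independent and exponential with rate $B/2$. Then $\varepsilon E_0Y_j\le(2/B)^{k-1}\le1/2$, so $E_0e^{-\varepsilon Y_j}\ge1/2$. The density of $P_j$ with respect to $P_0$ is therefore at most $2$. Since $B\ge4k$,

$$E_jx_i^{2k-2}\le2\,(2k-2)!\,(2/B)^{2k-2}\le1 .$$

The width of $P_j$ is at most $B/2+\varepsilon\le B$, and its maximal coefficients are $-\varepsilon$ and $-B/2$. Thus $P_j$ belongs to the class.

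The variance in (E.2) is at most $E_0(1-e^{-\varepsilon Y_j})^2\le\varepsilon^2E_0Y_j^2=\varepsilon^2(8/B^2)^k$. We may take $\kappa=4\cdot8^k\varepsilon^2B^{-2k}$, and (E.1) proves (a).

(b) Write $\mathbf x=(\mathbf y,\mathbf z)$, where $\mathbf y$ has $n_1=\lfloor n/3\rfloor$ coordinates, and form the $Y_j$ from the variables in $\mathbf y$. Let $L=\max(1,\lfloor e^{-2}/\rho\rfloor)$, so that $c/\rho\le L\le2^{n/3}$.

Let $D'$ be the set of the $2^{n_1}$ points with $\mathbf z=-\mathbf 1$. Let $D''$ consist of $(L-1)2^{n_1}$ points with $\mathbf y=-\mathbf 1$ and $\mathbf z\ne-\mathbf 1$. There are enough such points, because $\mathbf z$ has at least $2n/3$ coordinates. Take $D=D'\cup D''$, and let $P_0$ be uniform on $D$.

The model $P_j$ has width $\varepsilon\le B$ and a single active monomial $\alpha$, for which $D'\subseteq F_\alpha$. If $L=1$, then $\rho_\alpha=1$. Otherwise $\rho_\alpha\ge P_j(D')\ge e^{-2}/L\ge\rho$. Thus $P_j$ belongs to the class.

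The function $Y_j$ is constant outside $D'$, and $P_0(D')=1/L$. The right side of (E.2) is therefore at most $e^2(2\sinh\varepsilon)^2/L\le C\rho\varepsilon^2$, and (E.1) proves (b).
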